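# Exactly Truthful Forecasting Competitions with Optimal Event Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frongillo, Gomez, Thilagar and Waggoner (2021) showed that an approximately truthful competition can select an $\epsilon$-optimal forecaster out of $n$ using $O(\log(n)/\epsilon^2)$ events. They asked whether an exactly truthful one can do the same; the known exactly truthful mechanisms need $\Omega(n\log n)$ events. We show that it can. We construct a strictly dominant-strategy truthful mechanism whose winner, for all reports and all outcomes of $m$ events, has a total quadratic score within $O(\log(nm/\delta))$ of the highest with probability $1-\delta$. Its event complexity is $2\log(n/\delta)/\epsilon^2+O(\log(n/(\epsilon\delta))/\epsilon)$, which is order-optimal in all three parameters. The construction is explicit, but we do not know how to run it in polynomial time.

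## 1 Introduction

A contestant in a forecasting competition with a single prize wants to finish first, which differs from wanting a high expected score. Under the usual rule, Simple Max, the highest total score wins. A contestant can then gain by exaggerating her beliefs (Lichtendahl and Winkler 2007) or by hedging them, even when there are many events (Monroe et al. 2025). An organizer would prefer a rule that makes honesty a dominant strategy and still finds an accurate forecaster from few events.

So far these two goals have been met separately. The ELF mechanism of Witkowski et al. (2023) is strictly truthful. Frongillo et al. (2021) proved that it selects an $\epsilon$-optimal forecaster with probability $1-\delta$ from $O(n\log(n/\delta)/\epsilon^2)$ events. They also proved that ELF, and a class of similar mechanisms, need $\Omega(n\log n)$ events. Their main theorem is that Multiplicative Weights needs only $200\log(2n/\delta)/\epsilon^2$ events, but that mechanism is only approximately truthful. They left open whether an exactly truthful mechanism can have optimal event complexity.

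Later work has treated correlated events under approximate truthfulness (Frongillo et al. 2023) and the equilibria of Simple Max (Monroe et al. 2025; Frongillo et al. 2026). Komiyama et al. (2025) obtained exact truthfulness in online learning by extending ELF, again at a cost polynomial in $n$. To our knowledge, no exactly truthful competition was known to use $o(n\log n)$ events, even for constant $\epsilon$ and $\delta$.

We resolve the question in the model in which it was posed. Our mechanism, the *Proxy Ladder*, is strictly truthful and almost implements Simple Max. Whatever the reports and outcomes, its winner's total score is within $O(\log(nm/\delta))$ of the highest with probability $1-\delta$ (§3). Total scores range over $[0,m]$, and in the worst case they fluctuate by about $\sqrt m$, so this loss is of lower order. The event complexity is at most
$$\frac{2\log(n/\delta)}{\epsilon^2}+O\!\left(\frac1\epsilon\log\frac{n}{\epsilon\delta}\right)$$
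(§4.1). The first term, including its constant, is the bound that Frongillo et al. (2021) give for Simple Max with *nonstrategic* forecasters. If some forecaster's mean squared error from the true probabilities is $O(\epsilon)$, the second term alone suffices. We also show that every truthful mechanism must give up $\Omega(\log n)$ in total score (§4.2). Finally, for experts who commit to their forecasts in advance, we obtain a strictly truthful learning algorithm with regret $O(\sqrt{T\log n\,\log(nT)})$ (§5).

The construction uses several existing ideas. Replacing a leader only when she is beaten by a margin is the Ladder of Blum and Hardt (2015), designed to prevent overfitting to a leaderboard. Best-responding on a player's behalf is the revelation principle, which Frongillo et al. (2021) suggested as a route to truthfulness in Nash equilibrium. We apply it to one player at a time, as in a serial dictatorship. Mixing in a strongly truthful mechanism to outweigh small gains from lying appears in Nissim et al. (2012); see also Fiat et al. (2013).

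Two further steps lead to exact truthfulness. First, each forecaster regards her own beliefs as correct. She therefore considers it very unlikely that anyone will beat her by a logarithmic margin, and in a ladder she can almost ignore those who come after her. Second, the small incentive that remains can be cancelled to first order by zero-sum transfers of winning probability.

## 2 Model and Preliminaries

We use the model of Frongillo et al. (2021). The outcomes of $m$ binary events form a vector $y\in\{0,1\}^m$. For $q\in[0,1]^m$, we write $y\sim q$ when the coordinates are independent with $\Pr[y_t=1]=q_t$. In reality $y\sim\theta$ for an unknown $\theta$. Each of $n\ge2$ forecasters has an immutable belief that $y\sim p_i$ and submits a report $r_i\in[0,1]^m$. The profile of reports is $R$. Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Mechanisms and truthfulness

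A mechanism $M$ maps $(R,y)$ to a probability distribution over forecasters, from which the winner is drawn. Forecaster $i$ maximizes her subjective chance of winning, $M(R;p_i)_i:=\mathbb E_{y\sim p_i}M(R,y)_i$.

**Definition 1.** $M$ is **truthful** if $M(p_i,R_{-i};p_i)_i\ge M(r_i,R_{-i};p_i)_i$ for all $i$, $p_i$, $R_{-i}$ and $r_i$. It is **strictly truthful** if equality holds only for $r_i=p_i$.

Under a strictly truthful mechanism, $p_i$ is the only undominated report.

### 2.2 Accuracy

**Definition 2.** The **accuracy** of forecaster $i$ is $a_i=1-\frac1m\|p_i-\theta\|^2$. She is **$\epsilon$-optimal** if $a_i\ge\max_ja_j-\epsilon$.

**Definition 3.** The **event complexity** $m^*(n,\epsilon,\delta)$ of $M$ is the least $m$ with the following property. For all beliefs, all $\theta$ and all undominated reports, the winner is $\epsilon$-optimal with probability at least $1-\delta$, over $y\sim\theta$ and the draw of the winner.

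### 2.3 The quadratic scoring rule

Let $S(x,z)=1-(z-x)^2$. The total score of a report $v$ is
$$Q(v,y)=\sum_{t=1}^mS(v_t,y_t)=m-\|y-v\|^2 .$$
We write $Q(v)$ when $y$ is understood. For all $u,v,p\in[0,1]^m$,
$$Q(u)-Q(v)=\|p-v\|^2-\|p-u\|^2+2\langle u-v,\,y-p\rangle, \tag{1}$$
$$|Q(u)-Q(v)|\le2\|u-v\|_1. \tag{2}$$

The next lemma says that a report close to the law of $y$ is rarely beaten by much, however large $m$ is. It is a form of the standard moment bound behind fast rates for squared loss (see van Erven et al. 2015).

**Lemma 1.** *Let $u,v,p\in[0,1]^m$ and $y\sim p$. Then*

*(a) $\Pr[Q(u)-Q(v)\ge x]\le\exp(2\|p-v\|^2-x)$ for every real $x$;*

*(b) $\Pr[Q(u)\ge Q(p)]\le\exp(-\|p-u\|^2/2)$.*

*Proof.* Hoeffding's lemma gives $\mathbb E\,e^{\langle g,y-p\rangle}\le e^{\|g\|^2/8}$ for all $g\in\mathbb R^m$. By (1),
$$\mathbb E\,e^{Q(u)-Q(v)}\le\exp\!\left(\|p-v\|^2-\|p-u\|^2+\tfrac12\|u-v\|^2\right).$$
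Apply Markov's inequality. For (a), use $\frac12\|u-v\|^2\le\|p-u\|^2+\|p-v\|^2$. For (b), put $v=p$. ∎

### 2.4 Multilinear extensions

For $f:\{0,1\}^m\to\mathbb R$, let $\bar f(q)=\mathbb E_{y\sim q}f(y)$. This is the unique multilinear polynomial that agrees with $f$ on $\{0,1\}^m$.

**Lemma 2.** *Let $r,p\in[0,1]^m$. Suppose $|\bar f(q)|\le B$ for every $q\in[0,1]^m$ within distance $\sqrt2$ of the segment from $r$ to $p$. Then $\|\nabla\bar f(r)\|_\infty\le2B$ and*
$$\left|\bar f(p)-\bar f(r)-\langle\nabla\bar f(r),p-r\rangle\right|\le2Bm\|p-r\|^2 .$$

*Proof.* Let $q$ lie on the segment. By multilinearity, $\partial_t\bar f(q)$ is the difference of the two values of $\bar f$ obtained by setting $q_t$ to $1$ and to $0$. This gives the first claim. Likewise $\partial_t^2\bar f=0$, and for $s\ne t$, $\partial_s\partial_t\bar f(q)$ is a signed sum of four values of $\bar f$ at points of $[0,1]^m$ within $\sqrt2$ of $q$. Taylor's theorem bounds the remainder by $\frac12\cdot4B\|p-r\|_1^2\le2Bm\|p-r\|^2$. ∎

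## 3 An Exactly Truthful Mechanism: The Proxy Ladder

Suppose the forecasters take turns, and each must beat the current leader by a margin in order to replace her. To win, forecaster $i$ must first take the lead and then keep it. The bar she must clear depends only on earlier reports, so the mechanism can choose her best attempt for her. We call this attempt her *proxy*. By Lemma 1(a), she expects to keep the lead with probability close to one.

This ladder is only approximately truthful. Her report affects the later proxies, possibly discontinuously, and so it affects her small chance of being displaced. Mixing in a quadratic score is not enough to repair this, because the penalty for a lie of size $d$ is only of order $d^2$. We will add transfers that make the gain from such a lie of order $d^2$ as well, with a smaller coefficient.

The mechanism has one parameter $\lambda\in(0,1)$. Set
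$$\kappa=\frac{\lambda}{120\,n^2m^6},\qquad \ell=\log\frac1\kappa,\qquad L=51\ell,\qquad\Delta=3L,$$
and note that $\ell>6$.

For use in §5, we allow *head starts* $h_1,\dots,h_n\in\mathbb R$ that do not depend on the reports or outcomes. Number the forecasters so that $h_1\ge\dots\ge h_n$, breaking ties by a fixed rule. For competitions, all $h_i$ are zero.

### 3.1 The ladder

Given $R$, we define the ladder for all outcomes $y$ at once. For $i=1,\dots,n$ in order:

1. **Bar.** Let $H_1(y)=-\infty$. For $i>1$, let $c$ be the leader at outcome $y$ after turn $i-1$, and let
$$H_i(y)=Q(r_c,y)+h_c-h_i+2L .$$

2. **Proxy.** For $v,p\in[0,1]^m$, let
$$\Phi_i(v;p)=\Pr_{y\sim p}\big[Q(v,y)\ge H_i(y)\big]-\kappa\|v-p\|^2 .$$
Let $u_i$ be the lexicographically smallest maximizer of $\Phi_i(\,\cdot\,;r_i)$ over $[0,1]^m$.

3. **Challenge.** Let $\tilde Q_i(y)$ be the point of the interval $[Q(r_i,y)-L,\ Q(r_i,y)+L]$ nearest to $Q(u_i,y)$. Forecaster $i$ becomes the leader at $y$ if and only if $\tilde Q_i(y)\ge H_i(y)$.

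The proxy exists because $\Phi_i(\,\cdot\,;r_i)$ is upper semicontinuous, so its maximizers form a nonempty compact set. It does not depend on the realized outcome. By induction, **the functions $H_i$ and $\Phi_i$ depend on the reports only through $r_1,\dots,r_{i-1}$.**

Let $W_i(y)$ be the indicator that $i$ is the leader at $y$ after turn $n$. The clipping in step 3 guarantees that this final leader has a high score.

**Lemma 3.** *Fix $R$ and $y$. If $k$ displaces the leader $c$, then $Q(r_k)\ge Q(r_c)+L$. The final leader $w$ satisfies $Q(r_w)+h_w\ge\max_j\big(Q(r_j)+h_j\big)-\Delta$.*

*Proof.* If $k$ displaces $c$, then $Q(r_k)+L\ge\tilde Q_k\ge H_k$, so
$$Q(r_k)+h_k\ge Q(r_c)+h_c+L .$$
Since $h_c\ge h_k$, this proves the first claim. It also shows that the leader's score plus head start never decreases. If $k$ fails to displace $c$, then $Q(r_k)-L\le\tilde Q_k<H_k$, so $Q(r_k)+h_k<Q(r_c)+h_c+3L$. The second claim follows. ∎

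Next we show that a proxy stays close to the report it represents.

**Lemma 4.** *For every $i$, $\|u_i-r_i\|^2\le2\ell$.*

*Proof.* Let $d=\|u_i-r_i\|$ and $y\sim r_i$. From $\Phi_i(u_i;r_i)\ge\Phi_i(r_i;r_i)$ and Lemma 1(b),
$$\kappa d^2\le\Pr[Q(u_i)\ge H_i]-\Pr[Q(r_i)\ge H_i]\le\Pr[Q(u_i)\ge Q(r_i)]\le e^{-d^2/2}.$$
If $d^2>2\ell$, the right side is less than $\kappa$. Then $d^2<1$, a contradiction. ∎

The proxy is chosen as though there were no clipping and no later challengers. We measure the error in this idealization by
$$A_i(y)=\mathbf 1\big[Q(u_i,y)\ge H_i(y)\big],\qquad e_i(y)=W_i(y)-A_i(y).$$
Under the true distribution the error may be large. Under any belief near $r_i$ it is tiny.

**Lemma 5.** *If $q\in[0,1]^m$ and $\|q-r_i\|\le\sqrt{8\ell}+\sqrt2$, then $|\bar e_i(q)|\le\kappa$.*

*Proof.* Suppose that at $y$ we have $|Q(u_i)-Q(r_i)|<L$, and $Q(r_k)-Q(r_i)<L$ for all $k\ne i$. Then $\tilde Q_i=Q(u_i)$, and by Lemma 3 nobody can displace $i$. Hence $e_i(y)=0$.

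So $e_i$ vanishes outside a union of $n+1$ events, each of the form $\{Q(u)-Q(v)\ge L\}$ with $v\in\{r_i,u_i\}$. For both choices of $v$, Lemma 4 and $\ell>4$ give
$$\|q-v\|\le3\sqrt{2\ell}+\sqrt2\le\tfrac72\sqrt{2\ell}.$$
By Lemma 1(a), each event has probability at most $e^{49\ell-L}=\kappa^2$ under $y\sim q$. Since $|e_i|\le1$, we get $|\bar e_i(q)|\le(n+1)\kappa^2\le\kappa$. ∎

### 3.2 Transfers

We would like forecaster $i$, with belief $p$, to have expected payoff $\Phi_i(u_i;p)$, since a truthful report maximizes this quantity. The ladder pays her $\bar W_i(p)$. The difference is
$$\Phi_i(u_i;p)-\bar W_i(p)=-\kappa\|u_i-p\|^2-\bar e_i(p).$$
With $R$ held fixed, the value and gradient of this function of $p$ at $p=r_i$ are
$$\alpha_i=-\kappa\|u_i-r_i\|^2-\bar e_i(r_i),\qquad g_i=2\kappa(u_i-r_i)-\nabla\bar e_i(r_i). \tag{3}$$
By Lemma 5, and Lemma 2 with $p=r=r_i$,
$$|\alpha_i|\le2m\kappa,\qquad\|g_i\|_\infty\le4\kappa. \tag{4}$$

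We will give $i$ a transfer with this value and gradient. Someone else has to pay for it, and the payment must not affect the payer's own incentives to first order. The following interpolation achieves this whenever the two reports are not too close.

**Lemma 6.** *Let $r,s\in[0,1]^m$ with $\|r-s\|_1\ge5$, and let $\alpha\in\mathbb R$ and $g\in\mathbb R^m$. There is a multilinear polynomial $\tau$ with*
$$\tau(r)=\alpha,\quad\nabla\tau(r)=g,\quad\tau(s)=0,\quad\nabla\tau(s)=0,$$
*and $|\tau|\le5m^3|\alpha|+m^2\|g\|_1$ on $[0,1]^m$.*

*Proof.* Give coordinate $t$ the weight $|r_t-s_t|\le1$. Let $I_1$ be the shortest initial run of coordinates with weight at least $1$. Let $I_2$ be the shortest following run with weight at least $1$, and let $I_3$ be the rest. The first two blocks have weight below $2$ each, so all three block weights $\omega_1,\omega_2,\omega_3$ are at least $1$. Define
$$z_b(x)=\frac1{\omega_b}\sum_{t\in I_b}\operatorname{sign}(r_t-s_t)\,(x_t-s_t),\qquad b=1,2,3 .$$
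Then $z_b(r)=1$, $z_b(s)=0$, and $|z_b|\le m$ on $[0,1]^m$. Put
$$\tau(x)=\alpha\,(z_1z_2+z_1z_3+z_2z_3-2z_1z_2z_3)+\sum_{b=1}^3\ \sum_{t\in I_b}g_t\,(x_t-r_t)\prod_{b'\ne b}z_{b'} .$$
Each term is a product of affine functions of disjoint sets of variables, so $\tau$ is multilinear.

Every term has at least two factors that vanish at $s$, so $\tau(s)=0$ and $\nabla\tau(s)=0$. The polynomial multiplying $\alpha$ has value $1$ and gradient $0$ at $(z_1,z_2,z_3)=(1,1,1)$. The double sum has value $0$ and gradient $g$ at $x=r$. Bounding each term separately gives the bound on $|\tau|$. ∎

If no other report is far enough from $r_i$, then $i$ needs no transfer.

**Lemma 7.** *If $\|r_k-r_i\|_1<5$ for all $k$, then $\alpha_i=0$ and $g_i=0$.*

*Proof.* By (2), $|Q(r_k,y)-Q(r_i,y)|<10<L$ for all $k$ and $y$. By Lemma 3, $i$ is never displaced. It therefore suffices to show $u_i=r_i$: then $\tilde Q_i=Q(u_i)$ at every outcome, so $e_i\equiv0$, and both quantities in (3) vanish.

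For $i=1$, the probability in $\Phi_1$ is constant, so $u_1=r_1$. For $i>1$, we have $H_i(y)\ge Q(r_i,y)-10+2L\ge Q(r_i,y)+L$ for all $y$. Since $\Phi_i(u_i;r_i)\ge\Phi_i(r_i;r_i)=0$, Lemma 1(a) gives
$$\kappa\|u_i-r_i\|^2\le\Pr_{y\sim r_i}[Q(u_i)\ge H_i]\le e^{-L}=\kappa^{51}. \tag{5}$$
Thus $\|u_i-r_i\|_1^2\le m\kappa^{50}\le1$. By (2), $Q(u_i,y)\le Q(r_i,y)+2<H_i(y)$ for all $y$. So the probability in (5) is zero, and $u_i=r_i$. ∎

We can now define the transfers. If some $k$ has $\|r_k-r_i\|_1\ge5$, call the least such $k$ the *payer* for $i$. Let $\tau_i$ be the polynomial from Lemma 6 with $(r,s,\alpha,g)=(r_i,r_k,\alpha_i,g_i)$. If there is no such $k$, then $i$ has no payer and $\tau_i=0$. The net transfer to $i$ is
$$N_i(y)=\tau_i(y)-\sum_{j:\ i\text{ is the payer for }j}\tau_j(y).$$

**Lemma 8.** *For every $R$, we have $\sum_iN_i\equiv0$, and for every $i$,*
$$\bar N_i(r_i)=\alpha_i,\qquad\nabla\bar N_i(r_i)=g_i,\qquad|\bar N_i|\le14nm^4\kappa\ \text{ on }[0,1]^m .$$

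*Proof.* Each nonzero $\tau_j$ is added once and subtracted once, so the net transfers sum to zero. Each $\tau_j$ is multilinear, so $\bar\tau_j=\tau_j$. By Lemmas 6 and 7, $\tau_i$ has value $\alpha_i$ and gradient $g_i$ at $r_i$. Each $\tau_j$ paid by $i$ has value and gradient zero there. Finally, $N_i$ has at most $n$ terms, and by (4) each is at most $10m^4\kappa+4m^3\kappa\le 14m^4\kappa$ in absolute value. ∎

### 3.3 Exact truthfulness

The last ingredient is a lottery based on the wagering mechanism of Lambert et al. (2008), as used by Witkowski et al. (2023):
$$F_i(y)=\frac1n+\frac1{2nm}\Big(Q(r_i,y)-\frac1{n-1}\sum_{j\ne i}Q(r_j,y)\Big).$$
The **Proxy Ladder** $M_\lambda$ selects forecaster $i$ with probability
$$M_\lambda(R,y)_i=(1-\lambda)\big(W_i(y)+N_i(y)\big)+\lambda F_i(y). \tag{6}$$

**Theorem 1.** *Let $n\ge2$, $m\ge1$, $\lambda\in(0,1)$ and $h\in\mathbb R^n$, and recall that $\Delta=153\log(120n^2m^6/\lambda)$.*

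*(a) For every $R$ and $y$, equation (6) defines a probability distribution. With probability at least $1-\lambda$, the winner $w$ satisfies*
$$Q(r_w,y)+h_w\ge\max_j\big(Q(r_j,y)+h_j\big)-\Delta .$$

*(b) $M_\lambda$ is strictly truthful. More precisely, for all $i$, all $R_{-i}$ and all $p,r\in[0,1]^m$,*
$$M_\lambda(p,R_{-i};p)_i-M_\lambda(r,R_{-i};p)_i\ \ge\ \frac{\lambda}{4nm}\|r-p\|^2 .$$

*Proof.* (a) We have $\sum_iW_i=\sum_iF_i=1$ and $\sum_iN_i=0$, so the numbers in (6) sum to one. Since $Q\in[0,m]$, we have $\lambda F_i\ge\frac{\lambda}{2n}\ge14nm^4\kappa\ge|N_i|$. Hence $M_\lambda(R,y)_i\ge(1-\lambda)W_i(y)\ge0$. In particular, the final leader wins with probability at least $1-\lambda$, and Lemma 3 applies.

(b) Fix $i$, $R_{-i}$ and the belief $p$. The functions $H_i$ and $\Phi_i$ do not depend on $i$'s report, so neither does
$$\Phi^*=\max_{v\in[0,1]^m}\Phi_i(v;p).$$
Let $X(r)$ denote $\bar W_i(p)+\bar N_i(p)$ computed at the profile $(r,R_{-i})$. We claim that
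$$X(p)=\Phi^*\qquad\text{and}\qquad X(r)\le\Phi^*+30nm^5\kappa\,\|r-p\|^2\ \text{ for all }r. \tag{7}$$

At the truthful profile, $u_i$ maximizes $\Phi_i(\,\cdot\,;p)$. By Lemma 8 and (3),
$$X(p)=\bar A_i(p)+\bar e_i(p)+\alpha_i=\bar A_i(p)-\kappa\|u_i-p\|^2=\Phi^* .$$

Now fix any $r$ and let $d=\|r-p\|$. In the two cases below, $u=u_i$ and the functions $W_i,A_i,e_i,N_i$ are those of the single profile $(r,R_{-i})$. Derivatives are taken only with respect to the law of $y$, so we need no continuity of the mechanism in the reports.

*Case 1: $d^2\le8\ell$.* By Lemma 5, Lemma 2 applies to $e_i$ with $B=\kappa$. By Lemma 8, it applies to $N_i$ with $B=14nm^4\kappa$. Adding the two expansions at $r$ and using (3),
$$\begin{aligned}
\bar e_i(p)+\bar N_i(p)&\le\bar e_i(r)+\alpha_i+\langle\nabla\bar e_i(r)+g_i,\,p-r\rangle+(2m+28nm^5)\kappa d^2\\
&=-\kappa\|u-r\|^2+2\kappa\langle u-r,\,p-r\rangle+(2m+28nm^5)\kappa d^2\\
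&=-\kappa\|u-p\|^2+(1+2m+28nm^5)\kappa d^2 .
\end{aligned}$$
Add $\bar A_i(p)$ to both sides and use $1+2m\le2nm^5$. This gives
$$X(r)\le\Phi_i(u;p)+30nm^5\kappa d^2\le\Phi^*+30nm^5\kappa d^2 .$$

*Case 2: $d^2>8\ell$.* By Lemma 4, both $r$ and $u$ are at distance more than $\sqrt{2\ell}$ from $p$. The clipped score satisfies $\tilde Q_i\le\max\{Q(u),Q(r)\}$. So whenever $W_i(y)=1$, at least one of
$$Q(p)\ge H_i,\qquad Q(u)\ge Q(p),\qquad Q(r)\ge Q(p)$$
holds. Under $y\sim p$, the first event has probability $\Phi_i(p;p)\le\Phi^*$. By Lemma 1(b), each of the other two has probability at most $e^{-\ell}=\kappa$. Since $d^2>1$, Lemma 8 gives
$$X(r)\le\Phi^*+2\kappa+14nm^4\kappa\le\Phi^*+30nm^5\kappa d^2 .$$

This proves (7). Since $30nm^5\kappa=\lambda/(4nm)$, reporting $r$ in place of $p$ raises the expectation of the first term of (6) by at most $\lambda d^2/(4nm)$. By (1), it lowers the expectation of the second term by exactly $\lambda d^2/(2nm)$. Subtracting proves (b). ∎

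## 4 Optimal Event Complexity

In this section there are no head starts. By Theorem 1(b) the reports equal the beliefs, so what remains is a statistical question.

### 4.1 Upper bound

Let $\sigma=1-\max_ia_i$ be the mean squared error of the best forecaster. The bound below improves when $\sigma$ is small, although the mechanism knows neither $\sigma$ nor $\epsilon$.

**Lemma 9.** *Let $\epsilon,\delta\in(0,1)$ and $\lambda=\delta/n$. The winner of $M_\lambda$ is $\epsilon$-optimal with probability at least $1-\delta$, provided*
$$m\ge\min\{1,\,4\sigma+2\epsilon\}\cdot\frac{2\log(n/\delta)}{\epsilon^2}+\frac{2\Delta}\epsilon . \tag{8}$$

*Proof.* Write $V(\gamma)=\min\{1,4\sigma+2\gamma\}$. Let $i$ be a most accurate forecaster, and let $j$ have accuracy gap $\gamma=a_i-a_j>\epsilon$. Then
$$\|p_j-p_i\|^2\le\min\{m,\ 2\|p_j-\theta\|^2+2\|p_i-\theta\|^2\}=mV(\gamma).$$
By (1), $Q(p_j)-Q(p_i)=-m\gamma+2\langle p_j-p_i,\,y-\theta\rangle$. By (8), $m\gamma>\Delta$, so Hoeffding's inequality gives
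$$\Pr_{y\sim\theta}[Q(p_j)\ge Q(p_i)-\Delta]\le\exp\!\left(-\frac{(m\gamma-\Delta)^2}{2mV(\gamma)}\right)\le\exp\!\left(-\frac{\gamma^2}{2V(\gamma)}\Big(m-\frac{2\Delta}\gamma\Big)\right).$$
Both $\gamma^2/V(\gamma)$ and $m-2\Delta/\gamma$ are positive and increasing for $\gamma\ge\epsilon$. By (8), the right side is therefore at most $\delta/n$.

There are at most $n-1$ such forecasters $j$, and the conclusion of Theorem 1(a) fails with probability at most $\delta/n$. A union bound completes the proof. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n\ge2$ and $\epsilon,\delta\in(0,1)$, the Proxy Ladder with $\lambda=\delta/n$ is strictly truthful and has event complexity*
$$m^*(n,\epsilon,\delta)\le\left\lceil\frac{2\log(n/\delta)}{\epsilon^2}+\frac C\epsilon\log\frac n{\epsilon\delta}\right\rceil=O\!\left(\frac{\log(n/\delta)}{\epsilon^2}\right).$$
*On instances where the best forecaster has mean squared error at most $\sigma$, the first term can be multiplied by $\min\{1,4\sigma+2\epsilon\}$. In particular, $O(\frac1\epsilon\log\frac n{\epsilon\delta})$ events suffice when $\sigma=O(\epsilon)$.*

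*Proof.* Let $x=n/(\epsilon\delta)\ge2$, and let $m$ be the stated number of events, with or without the extra factor. Then $m\le(C+3)x^2$, so
$$2\Delta=306\log\frac{120n^3m^6}\delta\le306\Big(15+\log_2\big(120(C+3)^6\big)\Big)\log x .$$
For $C=40000$ the right side is at most $C\log x$. So (8) holds and Lemma 9 applies. The asymptotic form follows from $\log(1/\epsilon)\le1/\epsilon$ and $\log(n/\delta)\ge\log2$. ∎

### 4.2 Lower bounds

Theorem 2 is order-optimal for all sufficiently small $\epsilon$ and $\delta$, even among mechanisms that are given the true beliefs. Frongillo et al. (2021, §5.2 and Appendix B) show that there are constants $c,\epsilon_0,\delta_0>0$ such that every such mechanism needs $c\log(n)/\epsilon^2$ events when $\epsilon<\epsilon_0$ and $\delta\le\delta_0$.

The dependence on $\delta$ follows from the two-coin example in the same paper. Let one forecaster always predict $1$ and the others always predict $0$. Let the $\theta_t$ all equal $\frac12+\epsilon$ or all equal $\frac12-\epsilon$, with $\epsilon\le\frac14$. The accuracy gap is $2\epsilon$, so an $\epsilon$-optimal winner identifies the coin. The two laws of $y$ have relative entropy $D\le16m\epsilon^2$. By the Bretagnolle–Huber inequality (see Tsybakov 2009, Chapter 2), the two error probabilities of any test sum to at least $\frac12e^{-D}$. Hence $m\ge\log(1/(4\delta))/(16\epsilon^2)$.

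The score guarantee of Theorem 1 is also order-optimal when $\log_2n\le m\le n^{O(1)}$ and $n^{-O(1)}\le\lambda\le\frac12$, by the following bound.

**Proposition 1.** *Let $m\ge\log_2n$ and $\Delta'\ge0$. Suppose $M$ is truthful and, for all $R$ and $y$, its winner's total score is within $\Delta'$ of the highest with probability at least $\frac12$. Then $\Delta'\ge(\log_2n-2)/4$.*

*Proof.* Suppose not, and let $k=\lfloor4\Delta'\rfloor+1<\log_2n-1$. Let everyone believe and report $(\frac12,\dots,\frac12)$. Under this common belief, some forecaster wins with probability at most $1/n$. Suppose she changes her report to $1$ on the first $k$ events. With probability $2^{-k}$ they all occur, and she leads everyone by $k/4>\Delta'$. She therefore wins with probability at least $2^{-k-1}>1/n$, contradicting truthfulness. ∎

## 5 No-Regret Learning from Committed Forecasters

Now let the events resolve one at a time over $T\ge2$ rounds. In round $t$ the learner follows an expert drawn from a distribution $\pi^t$, which depends only on the forecasts and outcomes of earlier rounds. A last selection $\pi^{T+1}$ is made at the end. As in Freeman et al. (2020) and Frongillo et al. (2021), the benchmark is the best expert's beliefs:
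$$\mathrm{Reg}=\max_i\sum_{t=1}^TS(p_{it},y_t)-\sum_{t=1}^T\sum_i\pi_i^t\,S(r_{it},y_t).$$

We consider the simultaneous-move version of this problem, in which each expert commits to her whole report $r_i$ before round one. Her utility is $\sum_{t=2}^{T+1}c_i^t\pi_i^t$, where $c_i^t\ge0$ and $c_i^{T+1}>0$.

Our algorithm is Follow the Perturbed Leader with the maximum replaced by the Proxy Ladder. Let $\pi^1$ be uniform. For $t\ge2$, draw independent standard Gumbel variables $G_1,\dots,G_n$. Run $M_{1/T}$ on the first $t-1$ events with head starts $h_i=G_i/\eta$, and let $\pi^t$ be the law of the winner. (The construction in §3 is semialgebraic in $h$, so the average over $h$ is well defined.)

**Theorem 3.** *Let $\Delta_T=153\log(120n^2T^7)$ and $\eta=\sqrt{\log n/((\Delta_T+1)T)}$. With committed reports, reporting $p_i$ is strictly dominant. Under truthful reports, for every outcome sequence,*
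$$\mathrm{Reg}\le2\sqrt{(\Delta_T+1)\,T\log n}+1=O\Big(\sqrt{T\log n\,\log(nT)}\Big).$$

*Proof.* By Theorem 1(b), for every draw of the head starts, the truthful report maximizes the expert's chance of selection in each round. For round $T+1$ it does so uniquely. This proves strict dominance.

Let $Q_i^t$ be expert $i$'s total score before round $t$, and let $\mu_i^t\propto\exp(\eta Q_i^t)$ be the Multiplicative Weights distribution. By the Gumbel-max identity,
$$\Pr\Big[Q_i^t+h_i-\Delta_T>\max_{j\ne i}(Q_j^t+h_j)\Big]=\frac{e^{\eta(Q_i^t-\Delta_T)}}{e^{\eta(Q_i^t-\Delta_T)}+\sum_{j\ne i}e^{\eta Q_j^t}}\ge e^{-\eta\Delta_T}\mu_i^t .$$
On this event, Theorem 1(a) shows that $i$ is selected with probability at least $1-1/T$. Hence $\pi_i^t\ge(1-1/T-\eta\Delta_T)\mu_i^t$, which also holds for $t=1$.

Scores lie in $[0,1]$, so the learner's total score is at most $1+\eta\Delta_TT$ below that of Multiplicative Weights. The latter has regret at most $\log(n)/\eta+\eta T/8$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Adding the two bounds and substituting $\eta$ gives the result. ∎

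## 6 Discussion

We end with the limits of these results and some questions they leave open.

**Computation and constants.** Each proxy solves a nonconcave problem whose objective is a sum over $2^m$ outcomes. Multiplicative Weights and ELF, by contrast, are easy to run. Our constant $C$ is also large, so the bound in Theorem 2 falls below $200\log(2n/\delta)/\epsilon^2$ only for small $\epsilon$. It remains open whether a polynomial-time, exactly truthful mechanism can use $O(\log(n/\delta)/\epsilon^2)$ events.

**Anonymity.** The ladder favors early positions. Drawing the order uniformly at random makes the mechanism anonymous, and both parts of Theorem 1 are preserved under this averaging.

**Correlated events.** Theorem 1(a) holds outcome by outcome, so it does not need the true events to be independent. Theorem 1(b) does need each forecaster to believe that they are. We do not know what is possible under the correlated beliefs studied by Frongillo et al. (2023).

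**Stronger notions of truthfulness.** We have used immutable beliefs, as Frongillo et al. (2021) do. ELF remains truthful when a forecaster believes that her rivals' reports on an event are correlated with its outcome (Witkowski et al. 2023), and we make no such claim for the Proxy Ladder. Komiyama et al. (2025) allow these beliefs and also let experts report round by round. They obtain regret $O(\sqrt{Tn}\log T)$ for $T\ge n$ and conjecture that $\Omega(\sqrt{Tn})$ is necessary. Theorem 3 does not settle that conjecture. It shows that any proof must use sequential reporting or the richer beliefs.

## References

- A. Blum and M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. *ICML*, 2015. arXiv:1502.04585.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- A. Fiat, A. R. Karlin, E. Koutsoupias and A. Vidali. Approaching utopia: Strong truthfulness and externality-resistant mechanisms. *ITCS*, 2013. arXiv:1208.3939.
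- R. Freeman, D. M. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- R. Frongillo, R. Gomez, A. Thilagar and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021. arXiv:2102.08358.
- R. Frongillo, M. Hsu, M. Monroe and A. Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.
- R. Frongillo, M. Lladser, A. Thilagar and B. Waggoner. Forecasting competitions with correlated events. arXiv:2303.13793, 2023.
- J. Komiyama, N. A. Mehta and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
- N. Lambert, J. Langford, J. Wortman, Y. Chen, D. Reeves, Y. Shoham and D. M. Pennock. Self-financed wagering mechanisms for forecasting. *EC*, 2008.
- K. C. Lichtendahl and R. L. Winkler. Probability elicitation, scoring rules, and competition among forecasters. *Management Science*, 2007.
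- M. Monroe, A. Thilagar, M. Hsu and R. Frongillo. Hedging and approximate truthfulness in traditional forecasting competitions. *AAAI*, 2025. arXiv:2409.19477.
- K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. M. Pennock and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023. arXiv:2101.01816. Conference version in *AAAI*, 2018. The mechanism called ELF here is called I-ELF in the journal version.
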